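# Robust Agents Reveal Their Causal World Models at One Bit per Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceriscioli and Mohan [2025] showed that optimal policies under distribution shifts determine almost every causal influence diagram in a class of mediated tasks. Their algorithm makes exponentially many queries and needs an exactly optimal agent. Under the same structural assumptions, we show that for almost every model and all small $\varepsilon$,
$$K\log_2(1/\varepsilon)+E\log_2 n+5K$$
decisions suffice to recover the exact graph, and all probabilities within $\varepsilon$, in polynomial time. Here $n$, $K$ and $E$ count the variables, unknown parameters and unknown edges. For binary decisions we prove a lower bound with the same two leading terms, constants included. The algorithm also works with suboptimal agents, and its regret tolerance is optimal in the worst case up to a constant factor. Finally, a single conditional probability can be read from $\lceil\log_2(1/\varepsilon)\rceil+1$ decisions without learning the graph, however large the environment is.

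## 1 Introduction

Picture a controller that releases water from a reservoir. Its reward depends on the release and on the resulting water level. The level also depends on the inflow, the inflow on snowmelt, and snowmelt on the weather. An auditor would like to know how likely the controller considers a thaw after a warm week. She cannot inspect the controller or change its objective. She can only describe altered conditions and record what it would do. Each answer mixes the probability she wants with every mechanism between the mountain and the dam, so it seems that she must reconstruct those first. We show that she need not. There are shifts under which the other mechanisms cancel, and the decision tells her whether the probability exceeds a threshold of her choice.

Richens and Everitt [2024] proved that agents robust to distribution shifts encode a causal model, approximately so if their regret is small. They assumed that decisions do not affect the environment. Ceriscioli and Mohan [2025, Theorem 2] extended the exact result to mediated tasks through an algorithm, LearnCID. With $n$ variables of at most $b$ values, its stated complexity involves $O(n^2b^nN)$ oracle calls, where $N$ is the number of samples per indifference point. The authors note that a scalable algorithm is missing, and they leave suboptimal agents under mediation to future work.

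We address both points and determine the cost of extraction. Our contributions are as follows.

1. We give a polynomial-time algorithm that uses about one decision per bit of the model's description and tolerates regret (Section 3.1).
2. We read single probabilities at a cost independent of $n$. For bounded in-degree and domain size, it follows that optimality on a fixed list of $O(n\log n/\varepsilon)$ shifts forces an $\varepsilon$-accurate causal model (Section 3.2).
3. We prove lower bounds on the number of queries and on the length of such a list, and we show that substantially more regret cannot be tolerated (Section 3.3).

Appendix A.4 compares these results with earlier work and credits the techniques we borrow.

## 2 Preliminaries

We write $Pa_X$ and $Ch_X$ for the parents and children of a node $X$.

**Definition 1** (Causal influence diagram [Everitt et al., 2021]). A CID $M$ consists of a directed acyclic graph $G$ on a decision $D$, a utility $U$ and a set $C$ of $n$ chance nodes, a conditional probability table (CPT) for each chance node, and a utility function $u$ of $Pa_U$.

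All domains are finite. For $X\in C$ we take $dom(X)=\{0,\dots,b_X-1\}$ with $2\le b_X\le b$, and we scale $u$ into $[0,1]$. The task is *mediated* if a directed path from $D$ to $U$ passes through a chance node. "Almost all" refers to Lebesgue measure on the CPTs and the utility table, for each fixed graph.

A *context* is an assignment $c\in dom(C)$. We write $P(X\in A\mid c,d)$ for the probability given by the CPT row that $c$ and $d$ select, omitting $d$ when $X\notin Ch_D$.

**Definition 2** (Shifts [Richens and Everitt, 2024]). A *local intervention* assigns a map $f_X:dom(X)\to dom(X)$ to each chance node. The node draws a *raw value* $x$ from its CPT and then takes the value $f_X(x)$. A *shift* is a mixture of local interventions. It may also *mask* some parents of $D$, which removes them from the inputs of the policy.

Masking is also used by Ceriscioli and Mohan [2025, Lemma 2]. Put
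$$\mathbf Y=Pa_U\setminus\{D\},\qquad \mathbf O=Pa_D\setminus\mathbf Y,\qquad R=\mathbf Y\cup\mathbf O .$$
We call the nodes of $R$ *terminals*. Our shifts mask only $Pa_D\cap\mathbf Y$, so the agent sees $\mathbf O$. Under a shift $\sigma$, a policy $\pi$ has expected utility $\sum_{o,d}\pi(d\mid o)V_\sigma(d,o)$, where
$$V_\sigma(d,o)=\mathbb E\big[u(d,\mathbf Y)\,\mathbf 1\{\mathbf O=o\}\mid do(D=d);\sigma\big].$$

**Definition 3** (Policy oracle [Richens and Everitt, 2024]). A *$\delta$-oracle* assigns to each shift $\sigma$ a policy $\pi_\sigma$ whose expected utility is within $\delta$ of the optimum under $\sigma$. It is *optimal* if $\delta=0$.

A *query* submits a pair $(\sigma,o)$ and receives $\pi_\sigma(\cdot\mid o)$. Policies may be stochastic, and ties may be broken adversarially.

## 3 Reading Causal Influence Diagrams from Decisions

Section 3.1 presents the algorithm and the main theorem. Section 3.2 gives shifts that can be chosen without knowing the graph. Section 3.3 states the lower bounds.

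### 3.1 The ReadCID algorithm

We keep the assumptions of Ceriscioli and Mohan [2025], with their labels.

*Assumptions on the environment*

- **A1.** The model is causally sufficient and faithful.
- **A2, A3.** The nodes and their types are known. There is one decision and one utility.
- **A4.** We know $Pa_D$, and we know the children of $D$ with their parents and CPTs.
- **A5, A6.** $D\in Pa_U$, and every chance node has a directed path to $U$.

*Assumptions on the utility and the agent*

- **A7.** The function $u$ is known.
- **A8.** An optimal oracle is available for all shifts.
- **A9.** No decision maximizes $u(\cdot,y)$ for every $y\in dom(\mathbf Y)$.

A1–A7 and A9 are in force throughout, although our upper bounds never use faithfulness. Each theorem states the oracle access that replaces A8.

The *unknown nodes* are $\mathcal X=C\setminus Ch_D$. Their numbers of free parameters and incoming edges are
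$$K=\sum_{X\in\mathcal X}(b_X-1)\,|dom(Pa_X)|,\qquad E=\sum_{X\in\mathcal X}|Pa_X|.$$
An algorithm *$\varepsilon$-recovers* $M$ if it outputs $G$ exactly, together with CPTs whose entries are all within $\varepsilon$ of the truth. We always take $0<\varepsilon\le1$.

The following three notions make the exceptional models explicit.

**Tie.** Write $u_d$ for the vector $u(d,\cdot)$. A *tie* consists of a distribution $\lambda$ on $dom(\mathbf Y)$, distinct decisions $d_+,d_-$ and a number $\alpha>0$ such that
$$\min_y\lambda(y)\ge\alpha,\qquad \lambda\cdot u_{d_+}=\lambda\cdot u_{d_-},\qquad \lambda\cdot u_{d_+}\ge\lambda\cdot u_d+4\alpha\quad(d\ne d_\pm).\tag{1}$$
We fix a tie depending only on $u$.

**Separation.** Let $\gamma$ be the least value of $|P(X=0\mid z)-P(X=0\mid z')|$ over $X\in\mathcal X$ and distinct $z,z'\in dom(Pa_X)$. A minimum over an empty set is $\infty$.

**Gain.** Given a context $c$ and a node $Z$, let $c'_Z=1$ if $c_Z=0$, and $c'_Z=0$ otherwise. Let $c^Z$ be $c$ with $c_Z$ replaced by $c'_Z$. Put $o=c_{\mathbf O}$, and for a terminal $T$ define
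$$h_d(z)=u(d,z_{\mathbf Y})\mathbf 1\{z_{\mathbf O}=o\},\qquad \Delta_d=h_d(c^T)-h_d(c).$$
A *route* of $X$ is a shortest directed path $q=(X=X_0\to\dots\to X_\ell=T)$ of chance nodes from $X$ to the set $R$. Routes exist by A6, since $Pa_D\subseteq R$. The *gain* of $q$ is
$$g(q,c)=\rho_{d_+}\Delta_{d_+}-\rho_{d_-}\Delta_{d_-},\qquad 
\rho_d=\prod_{i=1}^{\ell}\big[P(X_i=0\mid c,d)-P(X_i=0\mid c^{X_{i-1}},d)\big].\tag{2}$$
Let $\Gamma(X,c)$ be the sum of the gains of all routes of $X$. Let $g_{\min}$ and $\Gamma_{\min}$ be the least values of $|g|$ and $|\Gamma|$ over unknown nodes, their routes and all contexts.

**Lemma 1.** *Almost every CID satisfying the assumptions has a tie and has $\gamma,g_{\min},\Gamma_{\min}>0$.*

*Proof.* See Appendix A.1. ∎

From now on we assume that a tie exists.

#### 3.1.1 Algorithm formulation

Fix $X\in\mathcal X$, a context $c$, a set $A\subseteq dom(X)$ and a threshold $t\in[0,1]$. We construct a shift that compares $p=P(X\in A\mid c)$ with $t$.

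Say that a node $Z$ *emits* 0 if it is set to $c_Z$, and emits 1 if it is set to $c'_Z$. Its *raw bit* is 1 when its raw value is nonzero, and 0 otherwise. Choose $T\in R$ and $S\subseteq C\setminus(R\cup\{X\})$. If $X\in R$, we require $T=X$ and $S=\emptyset$. The *probe* is the following experiment, with all coins independent.

1. With probability $1/2$, let $B$ indicate whether the raw value of $X$ is in $A$. Otherwise draw $B\sim\mathrm{Bernoulli}(1-t)$.
2. If $X=T$, then $X$ emits $B$. If not, draw a fair bit $s$, the *key*. Then $X$ emits $B\oplus s$, and $T$ emits its raw bit $\oplus\,s$.
3. Each node of $S$ emits its raw bit. All remaining chance nodes emit 0.

Fixing the coins gives a local intervention, so the probe is a mixture of at most six local interventions.

We next balance the probe against the tie. Let
$$\nu(y)=\tfrac12\sum_{z\in\{c,c^T\}}\mathbf 1\{z_{\mathbf Y}=y,\ z_{\mathbf O}=o\},\qquad w=1-\alpha+\alpha|\nu|,$$
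where $|\nu|\in\{\frac12,1\}$ is the total mass. The *balanced shift* $\sigma(S,T)$ gives weight $\alpha$ to the probe. For each $y$, it gives weight $w\lambda(y)-\alpha\nu(y)$ to $do(\mathbf Y=y,\mathbf O=o)$. These latter weights sum to $1-\alpha$. They are nonnegative because $w\ge|\nu|\ge\nu(y)$ and $\lambda(y)\ge\alpha$.

When $S$ is the interior of a route $q$ of $X$ ending at $T$, Lemmas 2 and 3 give the exact identity
$$V(d_+,o)-V(d_-,o)=\tfrac{\alpha}{2}\,(p-t)\,g(q,c).\tag{3}$$
The mechanisms along the route act on the transmitted probability as an affine map. Applying the same key at both ends removes the constant term of that map. The agent's preference therefore switches exactly at $t=p$. We need only the sign of the gain, so estimation errors do not accumulate with depth.

The *answer* to a query is $+1$ if $\pi_\sigma(d_+\mid o)\ge1/2$, and $-1$ otherwise. To *compare* $p$ with $t$, the algorithm queries the balanced shift of a known route and multiplies the answer by the sign of the gain. It computes that sign from the tables it already has. Thresholds outside $[0,1]$ need no query. To *estimate* $p$, it performs $\lceil\log_2(2/\varepsilon)\rceil$ bisection steps on $[0,1]$ and returns the final midpoint.

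---

**Algorithm 1: ReadCID**

**Input:** $\varepsilon$, the data in A2, A4 and A7, and an oracle.
**Output:** a graph and CPTs.

Place the terminals, with their trivial routes, in a first-in first-out queue. Until the queue is empty, remove its first node $X$ and perform the following steps. If $X\in Ch_D$, perform only step 5.

1. Write $\varphi(c)=P(X=0\mid c)$. Obtain an estimate $\hat p$ of $\varphi(\mathbf 0)$, and set $H=\emptyset$.
2. Let $c$ be 0 on $H\cup\{X\}$ and 1 elsewhere. Compare $\varphi(c)$ with $\hat p-\varepsilon$ and $\hat p+\varepsilon$. If it lies between them, go to step 4.
3. Let $t$ be the one of these thresholds that separates $\varphi(c)$ from $\hat p$. Move from $\mathbf 0$ to $c$ by changing one coordinate at a time. By binary search, find consecutive contexts in this sequence with $\varphi$ on opposite sides of $t$. Add the node in which they differ to $H$, and return to step 2.
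4. Declare $Pa_X=H$. For every row, estimate $P(X\le j\mid\text{row})$ for $0\le j\le b_X-2$, reusing $\hat p$. Take running maxima in $j$, and then differences, to obtain a distribution.
5. Append each chance parent $Z$ of $X$ that has never been queued. Its route is $Z\to X$ followed by the route of $X$.

---

**Theorem 1.** *Suppose that $\gamma>2\varepsilon$, $g_{\min}>0$ and $0\le\delta\le\alpha\varepsilon g_{\min}/16$. From any $\delta$-oracle, ReadCID $\varepsilon$-recovers $M$ with at most*
$$K\log_2(1/\varepsilon)+E\log_2n+5K$$
*queries. Each query mixes at most $6+|dom(\mathbf Y)|$ local interventions. The number of arithmetic operations is polynomial in $n$, $K$, $\log(1/\varepsilon)$ and the size of the given tables.*

*Proof.* See Appendices A.2 and A.3. ∎

By Lemma 1, the hypotheses hold for an optimal oracle, almost every CID and all sufficiently small $\varepsilon$. Letting $\varepsilon\to0$ gives the identification statement of Ceriscioli and Mohan [2025, Theorem 2]. Parents known in advance can be placed in $H$ at the start. For small $\delta>0$, taking $\varepsilon=16\delta/(\alpha g_{\min})$ gives the exact graph and an error linear in the regret.

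**Corollary 1.** *Fix $b$ and a bound $k$ on the in-degrees of unknown nodes. For almost every $u$ satisfying A9, if the CPT rows are independent and uniformly distributed, then $O(n\log(n/\theta))$ queries to an optimal oracle recover $G$ with probability at least $1-\theta$, for $0<\theta\le1/2$.*

*Proof.* See Appendix A.3. ∎

### 3.2 Reading probabilities without the graph

ReadCID finds a route before it reads a probability. This can be avoided. For $X\notin R$, choose $T$ uniformly in $R$, and put each eligible node in $S$ independently with a small probability $\eta$. The resulting mixture of the shifts $\sigma(S,T)$ is the *blind shift*. For $X\in R$, the blind shift is $\sigma(\emptyset,X)$. It has a short description and is easy to sample. When $\eta$ is small, the routes of $X$ dominate its effect on the agent.

**Theorem 2.** *Let $0<\kappa\le1$. There is an algorithm that, given $X\in\mathcal X$, $c$ and $A$, makes $\lceil\log_2(1/\varepsilon)\rceil+1$ queries to an optimal oracle and returns $P(X\in A\mid c)$ within $\varepsilon$ whenever $|\Gamma(X,c)|\ge\kappa$. Of the model it uses only the nodes, their domains, $Pa_D$ and $u$.*

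*Proof.* See Appendix A.2. ∎

The query count does not depend on $\kappa$, and neither separation nor a degree bound is needed. With $\kappa=\varepsilon$, the algorithm is correct for almost every CID and all small $\varepsilon$.

Since blind shifts do not depend on the unknown graph, they can be listed in advance.

**Theorem 3.** *Given the data in A2, A4 and A7, together with $\varepsilon$, $0<\kappa\le1$ and $k<n$, there is a list of at most*
$$\frac{4nb}{\varepsilon}\,\big\lceil (k+1)\,b^{k+1}\ln(nb)\big\rceil$$
*shifts with the following property. Optimal policies for these shifts suffice to $\varepsilon$-recover every CID with these data that has $\gamma>2\varepsilon$, $\Gamma_{\min}\ge\kappa$, and unknown nodes of in-degree at most $k$.*

*Proof.* See Appendix A.2. ∎

The agent may behave arbitrarily on every shift outside the list.

### 3.3 Lower bounds

In parts (a), (c) and (d) below, the decision is binary and has no parents, so a query returns the entire policy. Parts (a) and (b) allow adaptive, randomized algorithms. Parts (a)–(c) use a deterministic optimal oracle.

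**Theorem 4.**

*(a) Let $k\ge1$, $n\ge2k+1$ and $\varepsilon\le1/(8b^{k+1})$. There is a family of mediated CIDs with the same given data, the same $K$ and $E$, and $b$-valued unknown nodes of maximum in-degree $k$. All have $\gamma>2\varepsilon$ and $g_{\min}>0$. An algorithm that $\varepsilon$-recovers each with probability at least $1/2$ needs, in the worst case, at least*
$$K\log_2(1/\varepsilon)+E\log_2n-(11+\log_2b)K\quad\text{queries.}$$

*(b) Fix any graph and any given data, and draw the unknown rows independently and uniformly. Even if the graph is revealed, $Q$ queries achieve $\varepsilon$-recovery with probability at most $|dom(D)|^Q(2b\varepsilon)^K$.*

*(c) Let $b=2$, $k\ge1$, $n\ge2k+2$ and $\varepsilon\le2^{-k-7}$. For some given data and some $\kappa>0$, every list with the property in Theorem 3 has at least $n2^k/(1200\,\varepsilon)$ shifts.*

*(d) Let $\varepsilon\le1/8$. Let $M$ be a binary chain $X_0\to\dots\to X_{\ell-1}\to W$, with $\ell\ge1$ and additional edges $D\to W$, $D\to U$ and $W\to U$. Some oracle has regret at most $3\varepsilon g_{\min}$ both in $M$ and in a model obtained by changing $P(X_0=1)$ by $3\varepsilon$. Hence no algorithm $\varepsilon$-recovers both at this level of regret.*

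*Proof.* See Appendix B. ∎

For binary decisions and fixed $b$, part (a) shows that Theorem 1 is optimal up to a constant number of queries per parameter. Part (b) shows that its first term is optimal on every graph. Part (c) matches Theorem 3, for binary variables, up to a factor $O(k\log n)$.

In part (d), the utility $u(d,w)=\mathbf 1\{d=w\}$ has a tie with $\alpha=1/2$. Regret $\varepsilon g_{\min}/32$ is then tolerable whenever $\gamma>2\varepsilon$ and $g_{\min}>0$, while regret $3\varepsilon g_{\min}$ is not.

## 4 Conclusions and Future Work

A robust agent can be made to answer threshold questions about individual causal mechanisms, even under mediation and with its objective held fixed. Extracting its model then costs about as many binary decisions as the model has bits.

Some limits remain. The separation condition excludes structured tables with repeated rows. Gains can decay exponentially with depth, so distant mechanisms require very accurate agents, and Theorem 4(d) shows that this is unavoidable. Theorems 2 and 3 use weaker signals still and are stated only for optimal agents. We also leave two quantitative gaps: a factor $\log_2|dom(D)|$ for non-binary decisions, and a factor $O(k\log n)$ for fixed lists of shifts on binary variables.

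## A Correctness Proofs

### A.1 Setup and genericity

**Proof of Lemma 1.** A9 forces $|dom(\mathbf Y)|\ge2$. Hence, for almost every $u$, no three of the vectors $u_d$ are affinely dependent. The vectors $\lambda$ at which three decisions have equal value then lie in finitely many subspaces of codimension two. Their complement $\Omega$ in the open positive orthant is connected, and it is dense in that orthant.

Suppose that $\lambda\cdot u_d$ had a unique maximizer at every point of $\Omega$. That maximizer would be locally constant, and therefore constant. By continuity it would be optimal at every unit vector, contradicting A9. So at some $\lambda\in\Omega$ there are exactly two maximizers. Normalizing $\lambda$ and taking $\alpha$ small gives (1).

The condition $\gamma=0$ defines a finite union of proper hyperplanes.

For a fixed pair $d_\pm$, each $g(q,c)$ and each $\Gamma(X,c)$ is a polynomial in the CPT entries and $u$. There are finitely many pairs, routes and contexts, so it suffices to show that none of these polynomials vanishes identically. Fix a route $q$ of $X$. For $i\ge1$, let $X_i$ equal 1 when $X_{i-1}=c'_{X_{i-1}}$, and 0 otherwise. Give every other CPT identical rows. Then $\rho_d=1$ for $q$. Any other route of $X$ uses an edge outside $q$, which contributes a zero factor.

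Now set $u(d_+,y)=\mathbf 1\{y=c_{\mathbf Y}\}$ and $u(d_-,\cdot)=0$. Whether $T\in\mathbf Y$ or $T\in\mathbf O$, we get $\Delta_{d_+}=-1$ and $\Delta_{d_-}=0$. Thus $g(q,c)=\Gamma(X,c)=-1$ at this point. The point only witnesses nonvanishing and need not satisfy the assumptions. ∎

### A.2 Proofs of the upper bounds

For a probe with parameters $(S,T)$, define
$$e_d=2\Pr[T\text{ emits }1\mid do(D=d)]-1,\qquad \Phi(S,T)=e_{d_+}\Delta_{d_+}-e_{d_-}\Delta_{d_-}.$$
Since $|e_d|,|\Delta_d|\le1$, we have $|\Phi|\le2$.

**Lemma 2.** *Consider a mixture of balanced shifts with a common context, and let $\bar\Phi$ be the corresponding average of $\Phi$. Then $V(d_+,o)-V(d_-,o)=\alpha\bar\Phi/2$. If $|\bar\Phi|>4\delta/\alpha$, the answer of every $\delta$-oracle is the sign of $\bar\Phi$.*

*Proof.* In a probe, the terminals agree with $c^T$ with probability $(1+e_d)/2$, and with $c$ otherwise. The probe therefore contributes $\alpha(\nu\cdot u_d+e_d\Delta_d/2)$ to $V(d,o)$. Adding the hard interventions gives
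$$V_{\sigma(S,T)}(d,o)=w\,\lambda\cdot u_d+\tfrac\alpha2e_d\Delta_d .$$
The first claim follows from (1) by averaging. As $w\ge1/2$, each of $d_\pm$ beats every other decision by at least $4\alpha w-\alpha\ge\alpha$, and this also survives averaging.

Put $a=\alpha|\bar\Phi|/2\le\alpha$. The better of $d_\pm$ beats all alternatives by at least $a$. A wrong answer means that the policy gives that decision probability at most $1/2$ at $o$. Its regret is then at least $a/2$, which exceeds $\delta$. ∎

**Lemma 3.** *If $S$ is the interior of a route $q$ of $X$ ending at $T$, then $\Phi(S,T)=(p-t)\,g(q,c)$. If $X\ne T$ and $S\cup\{X,T\}$ contains no directed path from $X$ to $T$, then $\Phi(S,T)=0$.*

*Proof.* Consider the first case. By acyclicity no parent of $X$ lies on $q$, so all parents of $X$ are fixed at their values in $c$. Since $X\notin Ch_D$, for every decision
$$\beta:=\Pr[B=1]=\tfrac12(1+p-t).$$
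If $X=T$, then $e_d=p-t$ and $\rho_d=1$, as required.

Otherwise, $X_{i-1}$ is the only parent of $X_i$ on the route. Indeed, an earlier parent would give a shorter path, and a later one would give a cycle. Under $do(D=d)$, the bits along the route thus form a Markov chain. The probability that the raw bit of $X_i$ is 1 is an affine function of the bit emitted by $X_{i-1}$. Its slope is the $i$th factor of $\rho_d$ in (2).

Consequently, if $X$ emits $x\in\{0,1\}$, the raw bit of $T$ is 1 with probability $a_d+\rho_dx$ for some constant $a_d$. Averaging over the two keys,
$$\Pr[T\text{ emits }1\mid do(D=d)]=\tfrac12(a_d+\rho_d\beta)+\tfrac12\big(1-a_d-\rho_d(1-\beta)\big)=\tfrac12+\tfrac12\rho_d(p-t).$$
So $e_d=\rho_d(p-t)$, which proves the first claim.

In the second case, every directed path from $X$ to $T$ meets a node held constant, either by the probe or by $do(D=d)$. The raw bit of $T$ is therefore independent of the key. The emitted bit is fair, and $e_d=0$ for all $d$. ∎

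**Lemma 4.** *Let $0<\kappa,\tau\le1$ and $\eta=\kappa\tau/(n2^{n+2})$. If $|\Gamma(X,c)|\ge\kappa$ and $|p-t|>\tau$, an optimal oracle answers the blind shift with the sign of $(p-t)\Gamma(X,c)$.*

*Proof.* For $X\in R$ this follows from Lemmas 2 and 3. Otherwise, let $r$ be the number of interior nodes of a route of $X$, and let $N\le n$ be the number of nodes eligible for $S$. Each set of size $r$ is selected with probability
$$\omega=\eta^r(1-\eta)^{N-r}\ge\eta^r/2 .$$

Suppose that $|S|\le r$ and that $S\cup\{X,T\}$ contains a directed path from $X$ to $T$. That path must be a route with interior exactly $S$. It is determined by $(S,T)$, since it visits its nodes in topological order. By Lemma 3, the pairs with $|S|\le r$ therefore contribute exactly $(\omega/|R|)(p-t)\Gamma(X,c)$ to $\bar\Phi$.

The remaining pairs contribute, in absolute value, at most
$$2\Pr[|S|>r]\le2\binom N{r+1}\eta^{r+1}\le2^{n+1}\eta^{r+1}\le\frac{\omega}{|R|}\kappa\tau .$$
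This is strictly smaller than the absolute value of the first contribution. Lemma 2 finishes the proof. ∎

We use the following fact about bisection. Suppose that comparisons are correct whenever $|p-t|>\tau$. Then $p$ stays within distance $\tau$ of the current interval, so after $L$ steps the midpoint has error at most
$$2^{-L-1}+\tau.\tag{4}$$

**Proof of Theorem 1 (correctness).** We show by induction that each processed node has its exact parent set and an $\varepsilon$-accurate CPT. Let $X$ be the next node. If $X\in Ch_D$, the claim is A4, so suppose $X\in\mathcal X$. Up to this point the algorithm has performed a breadth-first search from $R$ along reversed edges between chance nodes. The path stored for $X$ is therefore a route, and its other nodes have been processed.

*The sign of the gain is known in every context.* In (2), a factor with $X_i\notin Ch_D$ does not depend on $d$. It is the difference between the first entries of two distinct rows, so its magnitude exceeds $2\varepsilon$. The estimated CPT of $X_i$ thus gives its sign. After these factors are taken out of $g(q,c)$, what remains involves only $u$ and the CPTs of children of $D$. It is known exactly by A4 and A7, and it is nonzero because $g_{\min}>0$.

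*Comparisons and estimates are accurate.* If $|p-t|>\varepsilon/4$, Lemma 3 gives $|\Phi|>\varepsilon g_{\min}/4\ge4\delta/\alpha$. By Lemma 2 the comparison is correct. By (4), every estimate has error at most $\varepsilon/2$.

*The parents are found.* If a context $z$ is zero on $Pa_X$, then $|\varphi(z)-\hat p|\le\varepsilon/2$. Otherwise, separation gives $|\varphi(z)-\hat p|>3\varepsilon/2$. In both cases $\varphi(z)$ is at distance at least $\varepsilon/2$ from each threshold $\hat p\pm\varepsilon$. All comparisons in steps 2 and 3 are therefore correct.

It follows that step 2 exits exactly when $Pa_X\subseteq H$. In step 3, binary search maintains two contexts on opposite sides of $t$ until they are consecutive, which needs no monotonicity. The node in which they differ changes $\varphi$, so it is a parent. It is not yet in $H$, since $c$ is zero on $H$. The loop thus ends with $H=Pa_X$.

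*The CPT is accurate.* True cumulative probabilities are nondecreasing, so running maxima preserve the error bound $\varepsilon/2$. Adding the endpoints 0 and 1 and taking differences gives a distribution with entrywise error at most $\varepsilon$.

This completes the induction. Every chance node has a route, so every chance node is reached. The edges into $D$ and $U$ are given. ∎

**Proof of Theorem 2.** Use blind shifts with $\tau=\varepsilon/2$ in Lemma 4. First query the event $dom(X)$ at threshold 0. Here $p-t=1$, so the answer is the sign of $\Gamma(X,c)$, which does not depend on the event or the threshold. Then bisect for the event $A$ for $\lceil\log_2(1/\varepsilon)\rceil$ steps, multiplying each answer by this sign. By (4) the error is at most $\varepsilon$. ∎

**Proof of Theorem 3.** Draw $m=\lceil(k+1)b^{k+1}\ln(nb)\rceil$ independent uniform contexts. There are at most $(nb)^{k+1}$ assignments to sets of $k+1$ nodes. Each is missed with probability less than $\exp(-m/b^{k+1})\le(nb)^{-(k+1)}$. Hence some set $\mathcal C$ of at most $m$ contexts realizes all these assignments. Fix such a set.

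Let $L=\lceil\log_2(2/\varepsilon)\rceil$ and $\tau=\varepsilon/4$. For each $X\in\mathcal X$ and $c\in\mathcal C$, list the following blind shifts:

- the one with event $dom(X)$ and threshold 0;
- those with event $\{0,\dots,j\}$, for $j\le b_X-2$, and threshold a multiple of $2^{-L}$ in $(0,1)$.

There are at most $b2^L\le4b/\varepsilon$ shifts for each pair $(X,c)$, which gives the stated total. Their answers let us simulate the sign query and $L$ steps of bisection. We thus obtain all cumulative probabilities at these contexts within $\varepsilon/2$.

Since $\gamma>2\varepsilon$, two contexts agree on $Pa_X$ exactly when their estimates of $P(X=0\mid\cdot)$ differ by at most $\varepsilon$. We can therefore partition $\mathcal C$ by the value of $Pa_X$. A parent is constant on each class. A non-parent $Z$ is not, because $\mathcal C$ realizes every assignment to $Pa_X\cup\{Z\}$. This identifies $Pa_X$. Every row occurs in $\mathcal C$, and we form the CPT as in step 4. ∎

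### A.3 Algorithmic complexity of ReadCID

**Proof of Theorem 1 (cost).** Steps 1 and 4 estimate $K$ numbers in total. Step 2 runs $|Pa_X|+1$ times for each unknown node, and step 3 runs once per unknown edge. The number of queries is at most
$$K\lceil\log_2(2/\varepsilon)\rceil+2(E+|\mathcal X|)+E\lceil\log_2n\rceil .$$
Since $2^j\ge j+1$, we have $E+|\mathcal X|\le K$, and the stated bound follows.

A tie is found by maximizing $\alpha$ subject to (1), with one linear program for each pair of decisions. Each query requires writing down at most $6+|dom(\mathbf Y)|$ interventions and evaluating the sign of (2), which has at most $n$ factors for each decision. The total work is polynomial. ∎

**Proof of Corollary 1.** The first entry of a uniform row has density at most $b-1$. Two such entries lie within $2\varepsilon$ of each other with probability at most $4\varepsilon b$. There are at most $nb^{2k}/2$ relevant pairs, so $\Pr[\gamma\le2\varepsilon]\le2nb^{2k+1}\varepsilon$. By Lemma 1 and Fubini's theorem, $g_{\min}>0$ almost surely for almost every $u$. Apply Theorem 1 with $\varepsilon=\theta/(2nb^{2k+1})$, using $K\le nb^{k+1}$ and $E\le nk$. ∎

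### A.4 Comparison to earlier work

**Policy oracles.** Richens and Everitt [2024] introduced the use of indifference points of mixed interventions, together with interventions that isolate one directed path. Ceriscioli and Mohan [2025] carried this method over to mediation. We use both ideas. In those papers, an indifference point is converted into a probability by a formula containing the previously recovered downstream tables. In (3), the indifference point is the probability itself. This is what gives the sharp query count and keeps errors from propagating.

**Circuit learning.** Angluin et al. [2009] learn Boolean probabilistic circuits of constant fan-in and logarithmic depth from samples of one output under interventions. Our routes are a form of their test paths, and their function injections are local interventions. Their oracle supplies output samples, whereas ours supplies the better of two decisions, so the query bounds are not directly comparable.

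**Goal-conditioned agents.** Richens et al. [2025], Cifuentes [2026] and Nayebi [2026] recover probabilities by giving an agent goals that act as bets on them. Comparing an event with a lottery of known probability, as in step 1 of the probe, is a classical elicitation device that also appears in Nayebi's threshold bets. In our setting the goal is fixed and need not mention the variable of interest, so the bet has to pass through unknown mechanisms.

**Standard tools.** The key is the familiar one-time-pad symmetrization of a binary channel. Finding a relevant variable by binary search is standard in learning with membership queries [Blum et al., 1995]. The set $\mathcal C$ comes from the usual random construction of covering arrays [Kleitman and Spencer, 1973].

## B Proofs of the Lower Bounds

In parts (a) and (c), $D$ is binary and has no parents. Its only chance child is a binary node $W$, with $Pa_W=\{D,X_N\}$ and a fixed positive CPT. We take $Pa_U=\{D,W\}$ and $u(d,w)=\frac14+\frac12\mathbf 1\{d=w\}$. The oracle selects $d=1$ exactly when $V(1)\ge V(0)$.

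**Avoiding null sets.** Both hard families are finite, have positive CPT entries and have separation at least $4\varepsilon$. They can be moved off any prescribed null set, as follows. By Fubini's theorem, we can first perturb $u$ and the CPT of $W$ so that, for each graph involved, the excluded values of the unknown parameters form a null set. We then translate all parameter vectors belonging to one graph by a common small vector. Almost every such vector avoids the excluded set.

Differences between members with the same graph are unchanged, and A9 and $\gamma>2\varepsilon$ persist. By Lemma 1 we may thus assume $g_{\min},\Gamma_{\min}>0$. We may also assume faithfulness, since unfaithful parameters of a discrete Bayesian network form a null set [Meek, 1995].

**Proof of Theorem 4(a).** Let $N=n-1$, with $b$-valued unknown nodes $X_1,\dots,X_N$. Choose any ordering of these nodes that ends with $X_N$. Give the node in position $i$ exactly $\min(i-1,k)$ earlier nodes as parents, including its immediate predecessor when $i>1$. Each resulting graph has a unique topological order on these nodes, so different choices give different graphs. All graphs have the same $K$ and $E$, with
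$$E\le Nk,\qquad K\ge(N-k)2^k\ge N2^{k-1}.$$

For $i\ge k+1$ we have $\binom{i-2}{k-1}\ge(i/(k+1))^{k-1}$. The number of graphs is therefore
$$(N-1)!\prod_{i=k+1}^N\binom{i-2}{k-1}\ \ge\ \frac{(N!)^k}{N(k+1)^{Nk}}\ \ge\ \Big(\frac{n}{4e(k+1)}\Big)^{Nk},$$
where we used $N!\ge(N/e)^N$, $N\le2^{Nk}$ and $N\ge n/2$. Since $k\log_2(4e(k+1))\le k(k+4)\le6\cdot2^{k-1}$, the binary logarithm of this number is at least $E\log_2n-6K$.

Let $J=\lfloor1/(4b\varepsilon)\rfloor\ge2b^k$. Choose the first $b-1$ entries of every row from $\{4\varepsilon,8\varepsilon,\dots,4J\varepsilon\}$, keeping the first entries within each table distinct. The last entry is then positive. Each free parameter has at least $J/2\ge1/(16b\varepsilon)$ choices. The resulting family $\mathcal F$ satisfies
$$\log_2|\mathcal F|\ge K\log_2(1/\varepsilon)+E\log_2n-(10+\log_2b)K .$$

Two members have different graphs or differ by at least $4\varepsilon$ in some entry, so no output $\varepsilon$-recovers both. Once its coins are fixed, an algorithm making at most $Q$ queries has at most $2^Q$ outputs. Averaging over the coins gives $2^Q\ge|\mathcal F|/2$. As $K\ge1$, the bound follows. ∎

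**Proof of Theorem 4(b).** Fix the algorithm's coins. It has at most $|dom(D)|^Q$ outputs. A uniform row lies within $\varepsilon$ of a specified row with probability at most
$$(b_X-1)!\,(2\varepsilon)^{b_X-1}\le(2b\varepsilon)^{b_X-1}.$$
Each fixed output is therefore correct with probability at most $(2b\varepsilon)^K$. Take a union bound over the outputs and average over the coins. ∎

**Proof of Theorem 4(c).** Let $N=n-k-1\ge n/2$. Take roots $X_0$ and $\mathbf Z=(Z_1,\dots,Z_{k-1})$ with fixed positive distributions. For $1\le i\le N$, give $X_i$ the parents $X_{i-1}$ and $\mathbf Z$, with
$$P(X_i=1\mid x,z)=a_i(z)+s_i(z)\,x,\qquad s_i(z)=\tfrac12 .$$
Let $J=\lfloor1/(16\varepsilon)\rfloor\ge2^{k+3}$. Choose $a_i(z)\in\{4\varepsilon,\dots,4J\varepsilon\}$, with distinct values for distinct $z$ at each $i$. The vector $a$ has $r=N2^{k-1}$ coordinates and takes at least $(J/2)^r$ values. After the perturbation described above, all members still share their slopes $s_i(z)$ and root distributions. Choose $\kappa\in(0,1]$ no larger than $\Gamma_{\min}$ for any member.

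Under every shift, $V(d)$ is affine in $a$. To see this, fix a local intervention and the resulting value $z$ of $\mathbf Z$. Let $\mu_i$ be the conditional probability that $X_i$ takes the value 1 after its map $f_i$ is applied. Then
$$\mu_i=f_i(0)+\big(f_i(1)-f_i(0)\big)\big(a_i(z)+s_i(z)\mu_{i-1}\big).$$
By induction $\mu_N$ is affine in $a$, and the conditional expected utility is affine in $\mu_N$. Averaging over $z$ and over the mixture preserves this.

Each shift therefore reveals only whether an affine function of $a$ is nonnegative. On our finite family, we may add small positive constants to these functions so that none vanishes, without changing any answer. An arrangement of $Q$ hyperplanes in $\mathbb R^r$ has at most $\sum_{j\le r}\binom Qj$ open cells [Buck, 1943], and this sum is at most $(e(Q+r)/r)^r$.

Distinct members must give distinct lists of answers, so $e(Q+r)/r\ge J/2$. Using $J\ge16$, $J\ge1/(32\varepsilon)$ and $r\ge n2^k/4$, we obtain
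$$Q\ge r\Big(\frac J{2e}-1\Big)\ge\frac{rJ}{9}\ge\frac{n2^k}{1200\,\varepsilon}.\qquad∎$$

**Proof of Theorem 4(d).** Let $g$ be the gain of the whole chain. Its absolute value does not depend on the context. The gain of a later unknown node omits some factors of magnitude at most 1, so $|g|=g_{\min}$.

A map on $\{0,1\}$ acts on the probability of 1 as an affine function with slope $0$, $1$ or $-1$. Under any local intervention, $V(d_+)-V(d_-)$ is therefore affine in $p=P(X_0=1)$, with slope $0$ or $\pm g$. Under any mixture, the slope has magnitude at most $g_{\min}$.

Since $\varepsilon\le1/8$, one of $p\pm3\varepsilon$ lies in $(0,1)$. Let $M'$ be the model with that value. It has the same $\gamma$ and $g_{\min}$ as $M$. Under every shift, the two models' values of $V(d_+)-V(d_-)$ differ by at most $3\varepsilon g_{\min}$. An optimal oracle for $M'$ thus has regret at most $3\varepsilon g_{\min}$ in $M$. No output is within $\varepsilon$ of both values of $p$. ∎
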